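# Rotate-kick-rotate versus kick-rotate-kick: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Casas, Sanz-Serna and Shaw on split Hamiltonian Monte Carlo: for the Gaussian model problem and stepsizes below the stability limit, the function $\rho$ that governs the expected energy error is smaller for the rotate-kick-rotate integrator than for its kick-rotate-kick counterpart. When both integrators are written in terms of a common half step, the difference of the two values of $\rho$ factorizes and the theorem reduces to the inequality $\tan h>h$. The same argument decides the comparison for every stable stepsize, including those beyond the stability limit, where the ordering may be reversed.

## 1 Introduction

This paper compares two integrators for Hamiltonian Monte Carlo (HMC) sampling [1] of targets that are close to a Gaussian distribution.

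For such targets the Hamiltonian may be split as $H=H_0+U_1$, with $H_0$ quadratic. The flow of $H_0$ is a *rotation* and the flow of the perturbation $U_1$ is a *kick*. Strang's formula combines them in two ways. The kick-rotate-kick (KRK) pattern was used in [2]. Casas, Sanz-Serna and Shaw [3] proposed the rotate-kick-rotate (RKR) pattern and found that, with preconditioning, it performed better in their experiments. To explain this they adapted the approach of [4], which measures the expected energy error in a Gaussian model by a function $\rho$. Their Theorem 2 states that

$$
\rho^{[RKR]}(\epsilon,\kappa)<\rho^{[KRK]}(\epsilon,\kappa) \tag{1}
$$

for every perturbation size $\kappa>-1$, $\kappa\neq0$, and every stable stepsize $\epsilon$. Stable stepsizes are understood there to lie below the stability limit, and the proof explicitly uses $\epsilon<\pi$.

That proof, the only one known to us, starts from expanded trigonometric formulas for the two functions $\rho$. It replaces (1) by two inequalities and rearranges each with half-angle identities. It then concludes by using the range of $\epsilon\cot(\epsilon/2)$, the explicit stability limit and a distinction between the two signs of $\kappa$.

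The present paper makes two contributions:

1. In Section 3 we obtain (1) from a single factorization. The argument needs no expanded formulas for $\rho$, no half-angle identities, no formula for the stability limit and no case distinctions.
2. The argument applies unchanged to every $\epsilon>0$ that gives bounded numerical solutions, and shows that (1) holds *if and only if* $\tan(\epsilon/2)>\epsilon/2$. In Section 4 we deduce that the restriction $\epsilon<\pi$ in [3] cannot simply be dropped.

An appendix rederives the relation between $\rho$ and the expected energy error (Theorem 1 of [3]). No result of [3] is used in our proofs.

## 2 Preliminaries

### 2.1 The model problem

Following [3], we consider

$$
H(\theta,p)=H_0+U_1,\qquad H_0=\frac12(p^2+\theta^2),\qquad U_1=\frac{\kappa}{2}\theta^2,
$$

where $\theta,p\in\mathbb R$ and $\kappa>-1$. We assume $\kappa\ne0$, since otherwise both integrators are exact. For a stepsize $\epsilon>0$ we write

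$$
w=1+\kappa>0,\qquad h=\epsilon/2,\qquad c=\cos h,\qquad s=\sin h.
$$

The flows of $H_0$ and $U_1$ over time $h$ multiply the vector $(\theta,p)^T$ by

$$
R=\begin{pmatrix}c&s\\-s&c\end{pmatrix},\qquad K=\begin{pmatrix}1&0\\-\kappa h&1\end{pmatrix},
$$

respectively. One timestep of each integrator is therefore given by

$$
M^{[KRK]}=KR^2K,\qquad M^{[RKR]}=RK^2R.
$$

### 2.2 Stability and the function $\rho$

Consider a one-step matrix of the form

$$
M=\begin{pmatrix}A&B\\C&A\end{pmatrix},\qquad A^2-BC=1. \tag{2}
$$

The integration is *stable* if the powers of $M$ are bounded. As the eigenvalues are $A\pm\sqrt{A^2-1}$, this happens exactly when $|A|<1$ or $M=\pm I$. The *stability limit* of an integrator is the right endpoint of the largest interval $(0,\epsilon_{\max})$ of stable stepsizes.

For $|A|<1$, the function $\rho$ of [3] is

$$
\rho(\epsilon,\kappa)=\frac{(C+wB)^2}{2w(1-A^2)}. \tag{3}
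$$

At stationarity, the expected energy error after $L$ timesteps is $\sin^2(L\eta)\,\rho$, where $\cos\eta=A$ (see Appendix A).

## 3 Comparing KRK and RKR

### 3.1 Half steps

Both integrators are built from the same two half steps. With $a=c-\kappa hs$ and $b=s+\kappa hc$, these are

$$
RK=\begin{pmatrix}a&s\\-b&c\end{pmatrix},\qquad KR=\begin{pmatrix}c&s\\-b&a\end{pmatrix},\qquad ac+bs=\det(RK)=1. \tag{4}
$$

Multiplying them in the two possible orders gives matrices of the form (2):

$$
M^{[KRK]}=(KR)(RK)=\begin{pmatrix}A&2sc\\-2ab&A\end{pmatrix},\qquad
M^{[RKR]}=(RK)(KR)=\begin{pmatrix}A&2as\\-2bc&A\end{pmatrix}. \tag{5}
$$

In both, $A=ac-bs$ and $1-A^2=4abcs$.

Neither matrix equals $\pm I$, for then $K^2=\pm R^{-2}$ would be orthogonal, which is false for $\kappa\neq0$. Hence each of the two integrators is stable if and only if

$$
abcs>0. \tag{6}
$$

In particular $\epsilon=\pi$, where $c=0$, is unstable, so the stability limit is at most $\pi$.

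### 3.2 The comparison

We can now prove (1), in a sharper form.

**Theorem 1.** *Let $\kappa>-1$, $\kappa\ne0$, and let $\epsilon>0$ be any stepsize for which KRK or RKR is stable. Then $\rho^{[KRK]}-\rho^{[RKR]}$ has the same sign as $\tan(\epsilon/2)-\epsilon/2$. In particular,*

$$
\rho^{[RKR]}(\epsilon,\kappa)<\rho^{[KRK]}(\epsilon,\kappa)
$$

*for every stable $\epsilon<\pi$, and thus for every $\epsilon$ below the stability limit.*

*Proof.* By (4) and (6), the numbers $ac$ and $bs$ have sum $1$ and positive product. They are therefore both positive, and so are

$$
x=\frac ac=1-\kappa h\tan h,\qquad y=\frac{b}{ws}=1-\frac{\kappa}{w}\,(1-h\cot h). \tag{7}
$$

Insert (5) in (3) and divide numerator and denominator by $(2wsc)^2$ to get

$$
\rho^{[KRK]}=\frac{(1-xy)^2}{2xy},\qquad \rho^{[RKR]}=\frac{(x-y)^2}{2xy}. \tag{8}
$$

Now $(1-xy)^2-(x-y)^2=(1-x^2)(1-y^2)$, while (7) gives $(1-x)(1-y)=(\kappa^2h/w)(\tan h-h)$. Hence

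$$
\rho^{[KRK]}-\rho^{[RKR]}=\frac{(1+x)(1+y)}{2xy}\cdot\frac{\kappa^2h}{w}\cdot(\tan h-h). \tag{9}
$$

The first two factors are positive, and $\tan h>h$ for $0<h<\pi/2$. ∎

### 3.3 Discussion

The formulas (8) show where the advantage of RKR comes from. With $u=\log x$ and $v=\log y$, they read

$$
\rho^{[KRK]}=\cosh(u+v)-1,\qquad \rho^{[RKR]}=\cosh(u-v)-1.
$$

For stable $\epsilon<\pi$, both $u$ and $v$ have the sign of $-\kappa$, by (7). The half step thus has two defects of the same sign, which KRK adds and RKR subtracts.

The two inequalities treated separately in [3] are reduced there to $-4<\kappa(\epsilon\cot(\epsilon/2)+2)$ and $\kappa\epsilon<4\cot(\epsilon/2)$. In our notation these say $1+y>0$ and $1+x>0$. In (9) the two factors appear without any rearrangement, and their positivity follows from stability and $\det(RK)=1$.

The tools used above are not new. Expressing a symmetric one-period matrix through the entries of the half-period matrix, as in (5), is a classical device for Hill's equation with an even coefficient [5, Chapter 1]. The conjugacy of KRK and RKR by means of $RK$ is pointed out in [6, Section 2.2], and the curves $x=0$ and $y=0$ are the stability boundaries found in [6, Section 2.6]. The algebraic identity that follows (8) is a case of Brahmagupta's identity. Our contribution is the observation that the half-step variables (7) bring the two functions $\rho$ to the form (8), and hence give (9).

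## 4 Shortcomings of RKR beyond the stability limit

The stability limit marks the first loss of stability, but larger stepsizes may again be stable. Indeed,

$$
A=ac-bs=\cos\epsilon-\frac{\kappa\epsilon}{2}\sin\epsilon,
$$

so that any $\epsilon$ which is not a multiple of $\pi$ is stable when $|\kappa|$ is small enough. For $\pi<\epsilon<2\pi$ we have $\tan(\epsilon/2)<0$. By Theorem 1, the inequality (1) is then *reversed* at every stable stepsize in that interval.

For example, take $\epsilon=3\pi/2$ and $\kappa=1/4$. Then $A=3\pi/16\in(0,1)$ and both integrators are stable. From (7), $x=1+3\pi/16$ and $y=\frac45(1-3\pi/16)$, so that

$$
\rho^{[KRK]}\approx0.22,\qquad \rho^{[RKR]}\approx1.52.
$$

Theorem 2 of [3] therefore has to be read, as its proof indicates, with $\epsilon<\pi$; boundedness of the numerical solution alone is not sufficient. This does not affect the practical conclusions of [3], where the preconditioned samplers are run with $\epsilon\le\pi/2$.

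## Appendix A The expected energy error

The next result is Theorem 1 of [3], which adapts a proposition in [4, Section 4.1]. It is not needed in Section 3, but it gives $\rho$ its meaning.

**Theorem 2.** *Let $M$ be as in (2), with $A=\cos\eta\in(-1,1)$. Let $\theta_0\sim\mathcal N(0,1/w)$ and $p_0\sim\mathcal N(0,1)$ be independent, and set $(\theta_L,p_L)^T=M^L(\theta_0,p_0)^T$. Then the energy error $\Delta=H(\theta_L,p_L)-H(\theta_0,p_0)$ satisfies*

$$
\mathbb E[\Delta]=\sin^2(L\eta)\,\rho\le\rho.
$$

*Proof.* Write $M=\cos(\eta)I+\sin(\eta)J$. The matrix $J$ has zero diagonal, and $J^2=-I$ because $BC=-\sin^2\eta$. Therefore $M^L=\cos(L\eta)I+\sin(L\eta)J$. This again has the form (2), with entries

$$
A_L=\cos(L\eta),\qquad (B_L,C_L)=\frac{\sin(L\eta)}{\sin\eta}\,(B,C).
$$

Since $H=(p^2+w\theta^2)/2$,

$$
\mathbb E[H(\theta_L,p_L)]=A_L^2+\frac{wB_L^2}{2}+\frac{C_L^2}{2w},\qquad
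\mathbb E[H(\theta_0,p_0)]=1=A_L^2-B_LC_L.
$$

Subtracting, $\mathbb E[\Delta]=(C_L+wB_L)^2/(2w)=\sin^2(L\eta)\,\rho$. ∎

In the remaining stable case $M=\pm I$, both $\Delta$ and $\sin(L\eta)$ vanish.

By (5), KRK and RKR share the value of $A$, and hence the factor $\sin^2(L\eta)$. Below the stability limit, RKR therefore has a strictly smaller expected energy error than KRK for every $L$, except when $\sin(L\eta)=0$, in which case both errors are zero.
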